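\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\LCDK}{\mathsf{LCDK}}
\newcommand{\Net}{\mathcal{N}}

\title{A Short Completeness Proof for the Logic of\\ (Common or Distributed)$^\ast$ Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Shi's theorem that the S5 and S4 logics of iterated common and distributed knowledge are sound and weakly complete for their regular frames. The model is grown freely from one point, and an argument about a shortest cycle shows, for both logics, that it interprets distributed knowledge by intersection. We take the lattice axioms to apply to subterms, which the original proof also requires. This reading is necessary: with two or more agents, both systems are incomplete if those axioms apply to whole terms only.
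\end{abstract}

\section{Introduction}

Epistemic logic \cite{FHMV} has two standard ways of forming the accessibility relation of a group from those of its members. Intersection gives distributed knowledge, and the reflexive and transitive closure of the union gives common knowledge. Baltag and Smets \cite{BS} apply the second operation to the results of the first and obtain ``common distributed knowledge''.

Shi \cite{Shi} allows the two operations, written $\cdot$ and $+$, to be nested without restriction. They are the meet and the join of equivalence relations, and also of preorders, so the modalities of the resulting logic $\LCDK$ are indexed by lattice terms. The main theorem of \cite{Shi} is the soundness and weak completeness of an S5 and an S4 axiom system for this language.

Completeness for distributed knowledge is usually proved with tree-like models; see \cite{WA} for a direct version of the method. The next example shows why trees no longer suffice.

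\begin{example}
There are three states $u,v,w$. Agent $a$ confuses only $u$ and $v$, agent $b$ only $u$ and $w$, and agent $c$ only $w$ and $v$. Then $a\cdot(b+c)$ relates $u$ to $v$, whereas $a\cdot b+a\cdot c$ is the identity. So if $p$ is true only at $v$, the formula $\dia{a\cdot(b+c)}p\wedge\neg\dia{a\cdot b+a\cdot c}p$ is true at $u$.

Suppose instead that the states form a tree whose edges are marked with sets of agents, and that an agent confuses two states when she marks every edge of the path between them. If $a\cdot(b+c)$ relates two states, each edge of that path is marked by $a$ and by one of $b,c$. Hence $a\cdot b+a\cdot c$ relates them too, and the formula is false everywhere.
\end{example}

A completeness proof must therefore create cycles and control the intersections that they produce. Shi's proof, the only one known to us, builds a network by repairing one defect at a time. It maintains the invariant that any two distinct connected nodes have a least connecting term, their ``foundational bridge''. Most of the work goes into recomputing these terms after a repair, with cases according to where the two nodes lie. A similar invariant, a lattice-valued distance, drives J\'onsson's proof \cite{Jonsson} of Whitman's theorem \cite{Whitman} that every lattice embeds into a lattice of equivalence relations.

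The key observation of this paper is that no such invariant is needed. We attach all the required paths, which we call ears, whether or not a defect is present, and we look at intersections only once, in the finished network. A smallest counterexample is a cycle made of two paths. Every cycle contains an ear, and the pigeonhole principle lets us replace that ear by a single edge. This argument takes the place of the foundational bridges and the repair lemma, and it covers S4 and S5 together. We also need no Fischer--Ladner closure, no transitive canonical model and no enumeration of defects.

The other ingredients are borrowed. The relations between atoms and the use of the induction axiom are due to Kozen and Parikh \cite{KP}; see also \cite[Section 4.8]{BRV}. Witnessing a join by an alternating path of at least four edges is the device of \cite{Shi}, and it goes back to \cite{Jonsson}. Graphs are also a familiar tool for representing lattices \cite{PT,Tuma}. We prove what we use, assuming only elementary facts about normal modal logics and lattices.

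The statement of the theorem needs one clarification. In \cite{Shi} the lattice laws are printed for whole terms, but the proof needs them inside terms as well. We adopt the latter reading. With two or more agents, the theorem is false under the former.

Section two fixes the logic and states the theorem, and section three proves it. Section four concludes. The appendix gives the counterexample to the whole-term reading.

\section{Syntax, Semantics and Axiomatization}

We begin by recalling the setting of \cite{Shi}.

\begin{definition}[Language]
Terms and formulas are given by
\[
\tau ::= x\mid \tau+\tau\mid\tau\cdot\tau,
\qquad
\varphi ::= p\mid\neg\varphi\mid\varphi\vee\varphi\mid\dia{\tau}\varphi,
\]
where $x$ ranges over a finite set $\mathsf{AT}$ of atomic terms (agents) and $p$ over a countable set of atomic formulas. We write $\mathsf{T}$ for the set of terms and $[\tau]\varphi$ for $\neg\dia{\tau}\neg\varphi$.
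\end{definition}

\begin{definition}[Regular frames and truth]
A frame $(W,\{R_\tau\}_{\tau\in\mathsf{T}})$ is \emph{regular} if, for all terms $\sigma,\tau$,
\[
R_{\sigma\cdot\tau}=R_\sigma\cap R_\tau
\qquad\text{and}\qquad
R_{\sigma+\tau}=(R_\sigma\cup R_\tau)^\ast .
\]
It is \emph{S4-regular} if moreover each $R_\tau$ is a preorder, and \emph{S5-regular} if each $R_\tau$ is an equivalence relation. A model adds a valuation. Truth is defined as usual; in particular, $u\models\dia{\tau}\varphi$ iff $v\models\varphi$ for some $v$ with $uR_\tau v$.
\end{definition}

Write $\sigma\approx\tau$ if $\sigma$ can be turned into $\tau$ by finitely many applications to subterms, in either direction, of the eight lattice laws
\begin{align*}
\tau\cdot\tau&=\tau, & \tau+\tau&=\tau,\\
\tau\cdot\sigma&=\sigma\cdot\tau, & \tau+\sigma&=\sigma+\tau,\\
(\rho\cdot\sigma)\cdot\tau&=\rho\cdot(\sigma\cdot\tau), & (\rho+\sigma)+\tau&=\rho+(\sigma+\tau),\\
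\tau\cdot(\tau+\sigma)&=\tau, & \tau+(\tau\cdot\sigma)&=\tau.
\end{align*}
Then $\mathsf{T}/{\approx}$ is a lattice. Let $\sigma\le\tau$ mean $\sigma+\tau\approx\tau$. In this preorder, $\sigma+\tau$ is a least upper bound and $\sigma\cdot\tau$ is a greatest lower bound of $\sigma$ and $\tau$.

\begin{definition}[Axiom systems]
The system $S4\LCDK$ has all propositional tautologies, modus ponens, necessitation for each $[\tau]$, and the following axioms.
\begin{center}
\begin{tabular}{ll}
K & $[\tau](\varphi\to\psi)\to([\tau]\varphi\to[\tau]\psi)$\\
T & $[\tau]\varphi\to\varphi$\\
4 & $[\tau]\varphi\to[\tau][\tau]\varphi$\\
dual & $\dia{\tau}\varphi\leftrightarrow\neg[\tau]\neg\varphi$\\
LATTICE & $\dia{\sigma}\varphi\leftrightarrow\dia{\tau}\varphi$, for $\sigma\approx\tau$\\
FP & $\dia{\sigma+\tau}\varphi\leftrightarrow(\varphi\vee\dia{\sigma}\dia{\sigma+\tau}\varphi\vee\dia{\tau}\dia{\sigma+\tau}\varphi)$\\
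INDUC & $[\sigma+\tau](\varphi\to([\sigma]\varphi\wedge[\tau]\varphi))\to(\varphi\to[\sigma+\tau]\varphi)$
\end{tabular}
\end{center}
The system $S5\LCDK$ adds axiom 5, that is, $\neg[\tau]\varphi\to[\tau]\neg[\tau]\varphi$.
\end{definition}

\begin{theorem}[{\cite[Theorem 2.1]{Shi}}]\label{thm:main}
With LATTICE as above, a formula is derivable in $S5\LCDK$ iff it is valid on all S5-regular frames, and it is derivable in $S4\LCDK$ iff it is valid on all S4-regular frames.
\end{theorem}

Our reading of LATTICE costs no generality. All its instances are valid, so any axiomatic extension of the printed systems that is complete must derive them. By Theorem \ref{thm:main}, deriving them is also sufficient.

\section{Soundness and Completeness}

The preorders on a set form a lattice, with meet $R\cap R'$ and join $(R\cup R')^\ast$. In an S4-regular frame, $\tau\mapsto R_\tau$ is a homomorphism into this lattice, so LATTICE is valid. FP is valid because a sequence of $R_\sigma$- and $R_\tau$-steps is either empty or has a first step, and INDUC is valid by induction on the length of such a sequence. The remaining axioms and rules are those of S4 and S5. This proves soundness.

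For completeness, let $\vdash$ refer to either system, and fix a consistent formula $\chi$. We build a model of $\chi$ on a frame of the appropriate class.

\subsection{Step (1): Atoms}

First note that
\begin{equation}\label{eq:mon}
\rho\le\tau\quad\text{implies}\quad\vdash\dia{\rho}\varphi\to\dia{\tau}\varphi .
\end{equation}
Indeed, from $\dia{\rho}\varphi$ we obtain $\dia{\rho}\dia{\rho+\tau}\varphi$ by T, then $\dia{\rho+\tau}\varphi$ by FP, and then $\dia{\tau}\varphi$ by LATTICE.

\begin{definition}[Atoms]
Let $\Sigma$ be the set of subformulas of $\chi$. For $A\subseteq\Sigma$, let $\hat A$ be the conjunction of the members of $A$ and the negations of the members of $\Sigma\setminus A$. Call $A$ an \emph{atom} if $\hat A$ is consistent. For atoms $A,B$, put $AS_\tau B$ iff $\hat A\wedge\dia{\tau}\hat B$ is consistent.
\end{definition}

There are finitely many atoms. By propositional logic, the formulas $\hat A$ are provably exclusive and exhaustive, and each $\varphi\in\Sigma$ is provably equivalent to the disjunction of the $\hat A$ with $\varphi\in A$. In particular, some atom contains $\chi$.

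\begin{lemma}\label{lem:atoms}
Let $A$ and $B$ be atoms.
\begin{enumerate}
\item Each $S_\tau$ is reflexive. In the S5 case it is also symmetric.
\item If $\dia{\tau}\varphi\in A$, then $AS_\tau C$ for some atom $C$ with $\varphi\in C$.
\item If $AS_\rho B$, $\rho\le\tau$ and $\dia{\tau}\varphi\in B$, then $\dia{\tau}\varphi\in A$.
\item If $AS_\rho B$ and $\rho\le\alpha+\beta$, then $B$ can be reached from $A$ by a sequence of at least four steps that are alternately $S_\alpha$ and $S_\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Reflexivity follows from T. If $BS_\tau A$ fails, then $\vdash\dia{\tau}\hat A\to\neg\hat B$. In S5 we have $\vdash\hat A\to[\tau]\dia{\tau}\hat A$, hence $\vdash\hat A\to[\tau]\neg\hat B$, and $AS_\tau B$ fails too.

(2) The consistent formula $\hat A$ provably implies $\dia{\tau}\varphi$, and hence the disjunction of the $\dia{\tau}\hat C$ with $\varphi\in C$. So it is consistent with one of these.

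(3) By \eqref{eq:mon} and axiom 4, $\dia{\rho}\hat B$ provably implies $\dia{\tau}\dia{\tau}\varphi$ and then $\dia{\tau}\varphi$. So $\hat A\wedge\dia{\tau}\varphi$ is consistent. Since $\dia{\tau}\varphi\in\Sigma$, it belongs to $A$.

(4) Let $X$ be the set of atoms reachable from $A$ under $(S_\alpha\cup S_\beta)^\ast$, and let $\delta=\bigvee_{C\in X}\hat C$. For atoms $C\in X$ and $D\notin X$ we have $\vdash\hat C\to([\alpha]\neg\hat D\wedge[\beta]\neg\hat D)$. As $\delta$ is provably equivalent to $\bigwedge_{D\notin X}\neg\hat D$, this gives $\vdash\delta\to([\alpha]\delta\wedge[\beta]\delta)$. Necessitation and INDUC yield $\vdash\delta\to[\alpha+\beta]\delta$, so $\vdash\hat A\to[\rho]\delta$ by \eqref{eq:mon}. Since $AS_\rho B$, the formula $\hat B\wedge\delta$ is consistent, that is, $B\in X$. By reflexivity, we can insert idle steps into a sequence from $A$ to $B$ until it alternates and is long enough.
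\end{proof}

\subsection{Step (2): Growing the network}

Graphs are directed in the S4 case. In the S5 case they are undirected, so that each edge leads both ways. Walks follow the edges and may be empty, and a path is a walk without repeated nodes. When speaking of cycles we ignore directions.

\begin{definition}[The network $\Net$]
A \emph{network} is a graph in which each node $u$ carries an atom $\nu(u)$ and each edge is labelled by a term, such that $\nu(u)S_\rho\nu(v)$ whenever an edge labelled $\rho$ leads from $u$ to $v$.

Let $\Net_0$ have no edges and one node, whose atom contains $\chi$. Obtain $\Net_{n+1}$ from $\Net_n$ by making all of the following additions at once, each with its own new nodes.
\begin{description}
\item[Leaves.] For each node $u$ of $\Net_n$ and each $\dia{\tau}\varphi\in\nu(u)$, add an edge labelled $\tau$ from $u$ to a new node whose atom contains $\varphi$.
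\item[Ears.] For each edge of $\Net_n$, leading from $s$ to $t$ with label $\rho$, and for all terms $\alpha,\beta$ with $\rho\le\alpha+\beta$, add a path from $s$ to $t$ whose inner nodes are new and which has at least four edges, labelled alternately $\alpha$ and $\beta$. This path is an \emph{ear}, and the given edge is its \emph{base}.
\end{description}
By parts (1), (2) and (4) of Lemma \ref{lem:atoms}, the new atoms can be chosen so that $\Net_{n+1}$ is a network. Let $\Net=\bigcup_n\Net_n$.
\end{definition}

A \emph{$\tau$-edge} is an edge whose label is $\le\tau$, and a \emph{$\tau$-walk} is a walk along $\tau$-edges. We need just two facts about the shape of $\Net$.

\begin{lemma}\label{lem:ears}
\mbox{}
\begin{enumerate}
\item If two consecutive edges of an ear are $\tau$-edges, then all its edges and its base are $\tau$-edges.
\item Every cycle of $\Net$ contains an entire ear.
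\end{enumerate}
\end{lemma}

\begin{proof}
(1) The two edges are labelled $\alpha$ and $\beta$, so $\alpha+\beta\le\tau$. All the labels in question are $\le\alpha+\beta$.

(2) Take the least $n$ such that the cycle lies in $\Net_{n+1}$. Then it has an edge outside $\Net_n$. This edge was not added as a leaf, because the new node of a leaf has degree one in $\Net_{n+1}$. So it lies on an ear added at this stage. The inner nodes of that ear have degree two in $\Net_{n+1}$, so the cycle runs through all of it.
\end{proof}

\subsection{Step (3): Regularity}

For nodes $u,v$ of $\Net$, put $uR_\tau v$ iff there is a $\tau$-walk from $u$ to $v$. Each $R_\tau$ is a preorder, and in the S5 case an equivalence relation.

\begin{proposition}\label{prop:regular}
For all terms $\sigma,\tau$, we have $R_{\sigma+\tau}=(R_\sigma\cup R_\tau)^\ast$ and $R_{\sigma\cdot\tau}=R_\sigma\cap R_\tau$.
\end{proposition}

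\begin{proof}
Every $\sigma$-edge and every $\tau$-edge is a $(\sigma+\tau)$-edge. Conversely, every $(\sigma+\tau)$-edge is the base of an ear labelled by $\sigma$ and $\tau$. This proves the first equation.

An edge is a $(\sigma\cdot\tau)$-edge iff it is both a $\sigma$-edge and a $\tau$-edge. Hence $R_{\sigma\cdot\tau}\subseteq R_\sigma\cap R_\tau$. Suppose that the inclusion is proper. Call $(P,Q)$ a \emph{bad pair} if $P$ is a $\sigma$-walk and $Q$ is a $\tau$-walk, both from a node $u$ to a node $v$, and $uR_{\sigma\cdot\tau}v$ fails. Take a bad pair of least total length.

Then $u\ne v$, and $P$ and $Q$ are paths. They share no node other than $u$ and $v$: cutting both at such a node would give two shorter pairs, one of them bad by the transitivity of $R_{\sigma\cdot\tau}$. Nor do they share an edge, since it would be a $(\sigma\cdot\tau)$-edge from $u$ to $v$. So $P$ and $Q$ form a cycle, which contains an ear $E$ by Lemma \ref{lem:ears}(2). Now observe:
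\begin{equation}\tag{$\ast$}
\text{neither path of a shortest bad pair contains an entire ear.}
\end{equation}
Otherwise Lemma \ref{lem:ears}(1) would let us replace the ear by its base, giving a shorter bad pair. It follows that $u$ or $v$ is an inner node of $E$.

In the S4 case this is already a contradiction. The cycle has two outgoing edges at $u$ and two incoming edges at $v$, but one of each kind at an inner node of $E$.

In the S5 case, $u$ and $v$ cut $E$ into two or three pieces, each an initial or final segment of $P$ or of $Q$. Since $E$ has at least four edges, some piece has two consecutive edges. By symmetry, assume that this piece lies in $P$. By Lemma \ref{lem:ears}(1), all edges of $E$ are $\sigma$-edges, so the pieces lying in $Q$ consist of $(\sigma\cdot\tau)$-edges. Deleting them from $Q$ leaves a $\tau$-path $Q'$ from some $u'$ to some $v'$, where $uR_{\sigma\cdot\tau}u'$ and $v'R_{\sigma\cdot\tau}v$. Hence $u'R_{\sigma\cdot\tau}v'$ fails, and in particular $u'\neq v'$. The rest of the cycle is a path $P'$ from $u'$ to $v'$. Its edges are those of $P$ and of $E$, so it is a $\sigma$-path containing $E$. Thus $(P',Q')$ is a bad pair of the same total length as $(P,Q)$, contradicting $(\ast)$.
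\end{proof}

\subsection{Proving the completeness of $S5\LCDK$ and $S4\LCDK$}

By Proposition \ref{prop:regular}, the nodes of $\Net$ with the relations $R_\tau$ form an S5-regular or S4-regular frame, according to the system. Let $p$ be true at $u$ iff $p\in\nu(u)$.

\begin{lemma}[Truth lemma]
For every $\psi\in\Sigma$ and every node $u$, we have $u\models\psi$ iff $\psi\in\nu(u)$.
\end{lemma}

\begin{proof}
We use induction on $\psi$. The atomic case holds by definition, and the Boolean cases hold because $\widehat{\nu(u)}$ is consistent. Let $\psi=\dia{\tau}\varphi$.

If $\psi\in\nu(u)$, a leaf provides a node $v$ with $uR_\tau v$ and $\varphi\in\nu(v)$. So $u\models\psi$ by the induction hypothesis.

Conversely, suppose that a $\tau$-walk leads from $u$ to a node $v$ with $v\models\varphi$. Then $\varphi\in\nu(v)$ by the induction hypothesis, and $\dia{\tau}\varphi\in\nu(v)$ by T. Applying Lemma \ref{lem:atoms}(3) backwards along the walk gives $\dia{\tau}\varphi\in\nu(u)$.
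\end{proof}

So $\chi$ is true at the node of $\Net_0$. If $\varphi$ is not derivable, we take $\chi=\neg\varphi$ and obtain a countermodel to $\varphi$. This completes the proof of Theorem \ref{thm:main}. \qed

\section{Conclusion and Future Work}

We have obtained the completeness of both static systems from one freely grown network and one argument about its cycles. The dynamic completeness theorems of \cite{Shi} are deduced there from the static one by reduction laws, and we have not revisited that deduction.

Shi asks what happens when the lattice of relations is required to be modular or distributive. For axiomatization, the proof above gives an answer. Let $\mathcal V$ be a variety of lattices, and redefine $\sigma\approx\tau$ to mean that $\sigma=\tau$ holds in $\mathcal V$. The resulting systems are sound for the S5-regular, respectively S4-regular, frames whose lattice $\{R_\tau\mid\tau\in\mathsf T\}$ belongs to $\mathcal V$. They are also weakly complete for these frames. Indeed, the completeness proof used only that $\mathsf T/{\approx}$ is a lattice, and the lattice of relations on $\Net$ is a homomorphic image of $\mathsf T/{\approx}$, which now belongs to $\mathcal V$.

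Our models are in general infinite. We do not address whether the two logics have the finite model property.

\appendix
\section{The Lattice Axioms Must Apply to Subterms}

As printed in \cite{Shi}, LATTICE consists of the formulas $\dia{\sigma}\varphi\leftrightarrow\dia{\tau}\varphi$ in which $\sigma=\tau$ is itself an instance of one of the eight laws. No rule allows replacement inside a term. However, the proof of \cite[Proposition A.6]{Shi} uses that $\sigma\cdot\tau$ is a greatest lower bound in the preorder of provable implication between diamonds. The following proposition shows that the printed axioms do not ensure this. It is not used in the proof of Theorem \ref{thm:main}.

\begin{proposition}
Let $x,y$ be distinct atomic terms. The formula $\dia{x}p\to\dia{x\cdot(y+x)}p$ is valid on all regular frames. It is derivable in neither system if LATTICE is restricted to whole terms.
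\end{proposition}

\begin{proof}
Validity follows from $R_x\subseteq R_{y+x}$. For underivability, define the set of \emph{factors} of a term by $F(\sigma\cdot\tau)=F(\sigma)\cup F(\tau)$, and $F(\tau)=\{\tau\}$ if $\tau$ is not a product. Define the \emph{active} terms recursively:
\begin{itemize}
\item the only active atomic term is $x$;
\item a sum is active iff at least one of its two summands is;
\item a product is active iff all its factors are active and $x$ and $y+x$ are not both among them.
\end{itemize}
The last criterion holds trivially for terms that are not products. So the activity of any term depends only on its set of factors, and $\tau$ is active whenever $\tau\cdot\sigma$ is.

It follows that the two sides of each lattice law are both active or both inactive. The only point left to check is that $\tau\cdot(\tau+\sigma)$ is active when $\tau$ is. In that case the additional factor $\tau+\sigma$ is active. It is not $x$, and it is not $y+x$ because $y$ is inactive. So the criterion still holds.

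On a set of two states, let $R_\tau$ be the total relation if $\tau$ is active, and the identity otherwise. These are equivalence relations, and $R_{\sigma+\tau}=(R_\sigma\cup R_\tau)^\ast$. So this frame validates all axioms of the restricted S5 system, and the rules preserve validity on it. But $x$ is active and $x\cdot(y+x)$ is not. If $p$ is true at exactly one state, the formula is false at the other.
\end{proof}

\end{document}
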